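# Finding all zeros of a complex polynomial by inexact Newton methods under a Dini condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-theory of Shen and Li describes inexact Newton methods once a good initial point is known. We ask whether the same methods can find such points. For complex polynomials $p$ of degree $d$ with zeros in the closed unit disc, call a set *universal* if every zero of every $p$ attracts all admissible inexact Newton sequences from some point of the set. Let the relative residual be bounded by $\omega(|p(z_n)/p(z_0)|)$, with $\omega$ nondecreasing. We prove that a finite universal set exists for some positive multiple of $\omega$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$. Thus residual controls of order greater than one work when their constant is small enough, and no fixed relative tolerance works. More precisely, $O(d\log^2d)$ points suffice if $\sum_{j\ge0}\omega(e^{-j})\le c/\log d$, and no finite set suffices if this sum exceeds $C/\log\log d$. Under the quadratic control, the inexact sequences from these points reach the approximate-zero regime of a simple zero within a bounded number of steps after the exact sequence passes Smale's $\gamma$-test.

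**Keywords:** Inexact Newton method; Residual control; Universal set of starting points; Approximate zero

## 1. Introduction

Let $f$ be a differentiable map between Banach spaces. Newton's method for $f(x)=0$ solves a linear equation at every step. Solving these equations approximately gives the inexact Newton method.

**Algorithm 1.1.** Given $x_0$, for $n=0,1,\dots$:

1. Choose a step $s_n$ whose residual $r_n=f(x_n)+f'(x_n)s_n$ obeys a prescribed control.
2. Put $x_{n+1}=x_n+s_n$.

Convergence results for such methods are local, semi-local or global. The local theory goes back to Dembo, Eisenstat and Steihaug [4]. For the semi-local theory, Shen and Li [11] considered the controls

$$\|f'(x_0)^{-1}r_n\|\le\eta\,\|f'(x_0)^{-1}f(x_n)\|^{1+\kappa},\qquad 0\le\kappa\le1. \tag{1.1}$$

In [12] they took $\kappa=1$ and extended Smale's α-theory [13], including the notion of an approximate zero, to Algorithm 1.1. Ferreira and Svaiter [6] proved an α-theorem for $\kappa=0$. So a good initial point tolerates either kind of control, and $\kappa$ mainly affects the speed of convergence.

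These results do not say how to find a good initial point. For the exact method and one complex variable, Hubbard, Schleicher and Sutherland [7] gave an answer. Let $\mathcal P_d$ be the set of monic polynomials of degree $d\ge2$ with all zeros in the closed unit disc. They constructed a set of $O(d\log^2d)$ points from which Newton's method finds every zero of every $p\in\mathcal P_d$. Random sets were studied in [3], and iteration counts in [1,10]. The convergence theorems of these papers assume exact steps. Global results that allow errors use safeguards such as backtracking [5], or random errors [14], and do not select the zero to which a run converges.

We know of no analogue of [7] for Algorithm 1.1. It does not follow by continuity, because zeros may cluster and the number of steps is unbounded on $\mathcal P_d$. Our purpose is to decide which controls admit one.

For a polynomial $p$, the control (1.1) is the case $\omega(t)=\eta\beta^\kappa t^\kappa$, $\beta=|p(z_0)/p'(z_0)|$, of

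$$|r_n|\le\omega\big(|p(z_n)/p(z_0)|\big)\,|p(z_n)|. \tag{1.2}$$

We consider (1.2) for an arbitrary nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)\le1$, and write

$$\|\omega\|_J=\sum_{j\ge J}\omega(e^{-j}),\qquad \|\omega\|=\|\omega\|_0 .$$

A sequence generated by Algorithm 1.1 under (1.2) is *admissible*. It stays put if it hits a zero of $p$, and it *breaks down* if it hits any other zero of $p'$.

**Definition 1.1.** A point $z_0$ *captures* a zero $\xi$ of $p$ if no admissible sequence from $z_0$ breaks down and all of them converge to $\xi$. A set is *universal* if every zero of every $p\in\mathcal P_d$ is captured by one of its points.

Our main results, Theorems 3.1 and 3.2, show that the answer is governed by $\|\omega\|$.

- If $\|\omega\|\le1/(500(1+\log d))$, there is a universal set of $O(d\log^2d)$ points.
- If $\|\omega\|\le1/1200$, a set of $O(d)$ points captures more than half of the distinct zeros of every $p\in\mathcal P_d$.
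- If $\|\omega\|>10$, then for every finite set there is a $p\in\mathcal P_d$ for which the method can break down from each point of the set.
- If $d\ge3$ and $\|\omega\|>C/\log\log d$, no finite set is universal.

The Dini criterion in the abstract follows. For half of the zeros, the threshold for $\|\omega\|$ is determined up to an absolute factor. For all zeros it tends to $0$ with $1/d$, and we do not close the gap between $1/\log d$ and $1/\log\log d$.

For the controls (1.1), the conclusion differs from the semi-local one. The case $\kappa=0$ fails for every $\eta>0$. In contrast, $\kappa=1$ works for $\eta\le cd/\log d$, which contains the whole range $\eta<1$ of [12] when $d$ is large. We have made no attempt to obtain practical constants.

We borrow from [7] the use of Blaschke products and the shape of the grid. From Schleicher [10] we borrow the hyperbolic displacement, the confinement of orbits to a disc, and the idea of counting iterates by area. Here area is measured in the metric $|p'/p|\,|dz|$. This bounds the number of iterates on each level of $|p|$, and hence the sum of all the errors permitted by (1.2).

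Section 2 collects preliminaries, Section 3 proves the main theorems, and Section 4 treats approximate zeros.

## 2. Preliminaries

Let $p\in\mathcal P_d$, $g=p/p'$ and $N(z)=z-g(z)$. The admissible sequences are those with

$$z_{n+1}=N(z_n)-\varepsilon_n\,g(z_n),\qquad|\varepsilon_n|\le\omega\big(|p(z_n)/p(z_0)|\big). \tag{2.1}$$

Exact steps are always admissible. We write $D(z,r)$ for an open disc. The first assertion of the next lemma is classical (cf. [7]).

**Lemma 2.1.** *For $|z|>1$ we have $g(z)=(z-a(z))/d$, where $a$ is holomorphic and $|a|\le1$. Moreover:*

(i) *If $|z|\ge90$, $|\varepsilon|\le1/10$ and $z_+=N(z)-\varepsilon g(z)$, then*
$$\Big(1-\frac9{8d}\Big)|z|\le|z_+|\le\Big(1-\frac7{8d}\Big)|z|,\qquad|p(z_+)|\le e^{-1/2}|p(z)|.$$

(ii) *If $|y|\ge90$, then $y=N(z)$ for some $z$ with $|y|\le|z|\le e^{2/d}|y|$.*

**Proof.** The map $\zeta\mapsto1/(z-\zeta)$ sends the closed unit disc onto a closed disc. By convexity, that disc contains $p'(z)/(d\,p(z))$. This defines $a(z)$.

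For $|c|\le1$ we have $z_+-c=(z-c)(1-u/d)$, where $u=(1+\varepsilon)(z-a(z))/(z-c)$ satisfies $|u-1|\le1/8$. Taking for $c$ the origin and the zeros of $p$ gives (i).

The map $z\mapsto(dy-a(z))/(d-1)$ sends the closed disc with centre $dy/(d-1)$ and radius $1/(d-1)$ into itself. This disc lies in $|z|\ge|y|$, and a fixed point solves $N(z)=y$. The upper bound in (ii) follows from (i). ∎

Suppose now that $p$ has $d'\ge2$ distinct zeros, and let $\xi$ be one of them, of multiplicity $m$. Then $N$ is a rational map of degree $d'$. Its finite fixed points are the zeros of $p$, and $N'(\xi)=1-1/m$.

Let $U\subset\mathbb C$ be the component containing $\xi$ of its basin of attraction. By Przytycki's theorem [9], $U$ is simply connected. The map $N:U\to U$ is proper, of some degree $k(\xi)+1\ge2$, and so has $k(\xi)$ critical points. Consequently

$$k(\xi)\le d-1,\qquad\sum_\xi k(\xi)\le2d'-2. \tag{2.2}$$

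If $d'=1$, we put $k(\xi)=0$.

Let $\phi$ map the unit disc conformally onto $U$, with $\phi(0)=\xi$. Let $d_U$ and $\lambda_U$ be the hyperbolic distance and density of curvature $-1$. Put

$$\delta(z)=\operatorname{dist}(z,\partial U),\qquad\rho(z)=|\phi^{-1}(z)|,$$
$$h(z)=d_U(\xi,z)=\log\frac{1+\rho(z)}{1-\rho(z)},\qquad\tau(z)=d_U(z,N(z)).$$

Since $U$ omits another zero, $\delta(z)\le|z|+1$. The Koebe and Schwarz–Pick theorems give the following standard facts (cf. [8,10]).

**Lemma 2.2.** *We have $1/(2\delta)\le\lambda_U\le2/\delta$, and $N$ does not increase $d_U$. Hence, for $z,z'\in U$ and $y\in\mathbb C$,*

$$|z-z'|\le\big(e^{2d_U(z,z')}-1\big)\delta(z), \tag{2.3}$$

$$|y-z|\le\delta(z)/2\ \Longrightarrow\ y\in U\ \text{ and }\ d_U(y,z)\le4|y-z|/\delta(z), \tag{2.4}$$

$$\tau(N(z))\le\tau(z)\le2h(z),\qquad|\tau(z)-\tau(z')|\le2d_U(z,z'). \tag{2.5}$$

Part (ii) of the next lemma is essentially the channel estimate of [7]. We include a proof of the form we need.

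**Lemma 2.3.** (i) *For $z\in U$, $h(N(z))\le h(z)-\rho(z)/(2m)$. If $m=1$, then $\rho(N(z))\le\rho(z)^2$.*

(ii) *$U$ contains points $y$ of arbitrarily large modulus with $\tau(y)\le1+\log(k(\xi)+1)$.*

**Proof.** Write $\phi^{-1}\circ N\circ\phi(w)=wb(w)$. Then $b$ is a Blaschke product of degree $k=k(\xi)$, and $b(0)=\mu:=1-1/m$.

With $\rho=\rho(z)$, the Schwarz–Pick lemma gives $\rho(N(z))\le\rho':=\rho(\mu+\rho)/(1+\mu\rho)$. Moreover

$$\frac{\rho-\rho'}{1-\rho\rho'}=\frac{(1-\mu)\rho}{1+\rho+\rho^2+\mu\rho}\ge\frac\rho{4m}.$$

The hyperbolic distance between $\rho$ and $\rho'$ is at least twice the left side. This proves (i).

The equation $b(\zeta)=1$ has $k$ solutions, all on the unit circle. The partial fraction expansion of $(1+b)/(1-b)$, evaluated at $0$, gives
$$\sum_\zeta\frac1{|b'(\zeta)|}=\frac{1+\mu}{1-\mu}\ge1 .$$
So $wb(w)$ fixes a point $\zeta$ of the circle with multiplier $\lambda=1+|b'(\zeta)|\le k+1$. For $y_t=\phi(t\zeta)$ we get $\tau(y_t)\to\log\lambda$ as $t\uparrow1$.

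Suppose that $y_t$ has a finite limit point. It lies on $\partial U$, and it is fixed by $N$ because of (2.3). This is impossible, since all finite fixed points are attracting. Hence $y_t\to\infty$. ∎

## 3. Convergence analysis

We first compare admissible sequences with exact ones far from the zeros.

**Lemma 3.1.** *Let $y_{n+1}=N(y_n)$ for $n<M$, with $|y_n|\ge100$ for $n\le M$. Let $z_0=y_0e^{x_0}$, and assume that*
$$\|\omega\|\le1/10,\qquad\Delta:=2\big(|x_0|+6\|\omega\|/d\big)\le1/10 .$$
*Then every admissible sequence from $z_0$ satisfies $z_n=y_ne^{x_n}$ with $|x_n|\le\Delta$ for all $n\le M$.*

**Proof.** Suppose that this holds up to some $n<M$. Then $|z_i|\ge90$ for $i\le n$, so Lemma 2.1 gives $|\varepsilon_i|\le\omega(e^{-i/2})$. These bounds sum to at most $2\|\omega\|$.

We may take $x_{n+1}=x_n+\log(1-u/d)-\log(1-u')$ with
$$u=(1+\varepsilon_n)\Big(1-\frac{a(z_n)}{z_n}\Big),\qquad u'=\frac1d\Big(1-\frac{a(y_n)}{y_n}\Big).$$
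Both $u$ and $du'$ are within $1/8$ of $1$. So the logarithms differ by at most $16|u-du'|/(7d)$.

By Cauchy's estimate, the derivative of $x\mapsto a(e^x)e^{-x}$ has modulus at most $e^{1-\operatorname{Re}x}$ for $\operatorname{Re}x>1$. Therefore
$$|x_{n+1}|\le\Big(1+\frac7{d|y_n|}\Big)|x_n|+\frac{3|\varepsilon_n|}d .$$
Lemma 2.1(i) gives $\sum_{n<M}1/|y_n|\le8d/700$. The product of the factors in parentheses is thus less than $2$, and $|x_{n+1}|\le\Delta$. ∎

In the next two lemmas $p$ has at least two distinct zeros. The first provides a target in $U$ for the outer part of the sequence.

**Lemma 3.2.** *There are $y^*\in U$ and $T\in[1,\,1+\log(k(\xi)+1)]$ with the following properties.*

(i) *$100\le|y^*|\le1501$, $\tau(y^*)\le T$ and $\delta(y^*)\ge|y^*|/(4dT)$.*

(ii) *If $z\in U$, $|z|\le e^{39}$, $\tau(z)\le T+4$ and $|\varepsilon|\le1/10$, then $|N(z)-\varepsilon g(z)|\le e^{39}$.*

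**Proof.** Put $T=1$ if some point of $U$ with modulus at least $1000$ has $\tau\le1$. Otherwise put $T=1+\log(k(\xi)+1)$. By Lemma 2.3(ii), in both cases some such point has $\tau\le T$. Let $y$ be its first iterate with $|y|<1000$. Then $|y|>400$ and $\tau(y)\le T$.

Follow the geodesic from $y$ to $N(y)$ until it first reaches Euclidean distance $|g(y)|$ from $y$. This arc has Euclidean length at least $|g(y)|$ and hyperbolic length at most $T$. It therefore contains a point $y^*$ with $\lambda_U(y^*)\le T/|g(y)|$. Thus
$$\delta(y^*)\ge\frac{|y|-1}{2dT},\qquad\frac{|y|-1}2\le|y^*|\le\frac{3|y|+1}2\le2(|y|-1).$$
Also $\tau(y^*)\le d_U(y^*,N(y))+d_U(y,y^*)=\tau(y)$. This proves (i).

For $|z|\ge2000$, part (ii) follows from Lemma 2.1(i). For $|z|<2000$ it suffices to show that $|N(z)|\le2000e^{30}$.

If $T=1$, this follows from (2.3) and $\delta(z)\le2001$. If $T>1$, every $y\in U$ with $|y|\ge1000$ has $\tau(y)>1$. By (2.4), such a point satisfies $\delta(y)<4|g(y)|\le5|y|/d$, so $\lambda_U(y)\ge d/(10|y|)$. Hence
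$$\frac d{10}\log\frac{|N(z)|}{2000}\le\tau(z)\le5+\log d\le3d .\qquad∎$$

The following lemma is the main step. It does not require $|p(z_n)|$ to decrease.

**Lemma 3.3.** *Let $J\ge0$ be an integer with*
$$\|\omega\|_J\le e^{-44}d^{-9}, \tag{3.1}$$
*and let $|z_0|\ge e^{41+J/d}$. Suppose that an admissible sequence from $z_0$ reaches $z_M\in U$ with $|z_M|\le2000$ and $d_U(z_M,y^*)\le1$. Then, however it is continued, it stays in $U$, and for all $n\ge M$*
$$h(z_{n+1})\le h(z_n)-\frac{\rho(z_n)}{4m}, \tag{3.2}$$
$$h(z_n)\le h\big(N^{n-M}(y^*)\big)+2. \tag{3.3}$$
*In particular, it does not break down and it converges to $\xi$.*

**Proof.** Put $E=e^{2(T+4)}$, so that $e^{10}\le E\le e^{10}d^2$. We prove by induction that, for $n\ge M$,
$$z_n\in U,\qquad|z_n|\le e^{39},\qquad\tau(z_n)\le T+4. \tag{3.4}$$
For $n=M$, (2.5) even gives $\tau(z_M)\le T+2$. Assume (3.4) for the indices $i=M,\dots,n$.

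*The error in one step.* The point $z_i\in U$ is not a pole of $N$, so there is no breakdown. Since $|p(z_i)|\le e^{40d}$ and $|p(z_0)|\ge e^{40d+J}$, we have $|\varepsilon_i|\le\omega(e^{-J})\le\|\omega\|_J$. Next,
$$e^{2\tau(z_i)}-1\le2E\rho(z_i).$$
This is clear if $\rho(z_i)\ge1/2$. Otherwise $\tau\le2h$ bounds the left side by $((1+\rho)/(1-\rho))^4-1\le160\rho$, where $\rho=\rho(z_i)$.

Apply (2.3) and (2.4) at $N(z_i)$, and use (3.1). We obtain $z_{i+1}\in U$ and
$$b_i:=d_U(z_{i+1},N(z_i))\le8E|\varepsilon_i|\,\rho(z_i)\le\frac{\rho(z_i)}{4d}. \tag{3.5}$$
Lemma 2.3(i) now gives (3.2) for these indices, and Lemma 3.2(ii) gives $|z_{n+1}|\le e^{39}$.

If $\rho(z_n)\le1/2$, then $h(z_{n+1})\le\log3$, and both (3.3) and (3.4) hold at $n+1$. We may therefore assume that $\rho(z_i)>1/2$ for all $M\le i\le n$.

*The number of iterates on one level of $|p|$.* Let $D_i=D(z_i,\delta(z_i)/(100d))$. By (2.4), $D_i$ lies within hyperbolic distance $1/(25d)$ of $z_i$. By (3.2), $h$ decreases by at least $1/(8d)$ at each step. So $D_M,\dots,D_n$ are disjoint.

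Every zero of $p$ is at distance at least $\delta(z_i)/4$ from $z_i$. For $\xi$ this follows from (2.4) and $h(z_i)>\log3>1$, and the other zeros lie outside $U$. Factoring $p$, we find that $\log|p|$ differs from $\log|p(z_i)|$ by at most $1$ on $D_i$.

The function $|p'/p|^2$ is subharmonic on $D_i$, and $|g(z_i)|\le E\delta(z_i)$ by (2.3). Hence
$$\int_{D_i}|p'/p|^2\,dA\ge\frac\pi{10^4d^2E^2}.$$
On the other hand, $p$ has degree $d$, so for every $A_0>0$
$$\int_{A_0\le|p|\le e^3A_0}|p'/p|^2\,dA=6\pi d .$$
Consequently, for each integer $j$, at most $6\cdot10^4d^3E^2$ of our indices satisfy $e^{-j-1}<|p(z_i)/p(z_0)|\le e^{-j}$.

*The total error.* Only levels $j\ge J$ occur, and on level $j$ we have $|\varepsilon_i|\le\omega(e^{-j})$. By (3.5) and (3.1),
$$\sum_{i=M}^nb_i\le4.8\cdot10^5\,d^3E^3\|\omega\|_J\le1 .$$
Now (2.5) gives $\tau(z_{n+1})\le\tau(z_M)+2\le T+4$. Since $N$ does not increase $d_U$, we also have $d_U(z_{n+1},N^{n+1-M}(y^*))\le2$. This proves (3.3) and (3.4) at $n+1$.

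Finally, (3.2) and $\rho=\tanh(h/2)$ imply that $h(z_n)\to0$. ∎

We can now prove the main theorem.

**Theorem 3.1.** *Let $d\ge2$ and $K\ge1$, put $L=1+\log(K+1)$, and suppose that*
$$\|\omega\|\le\frac1{500L}.$$
*Choose an integer $J\ge0$ satisfying (3.1). Put $R=e^{41+J/d}$, $\ell=\lceil256L\rceil$ and*
$$S=\Big\{R\exp\frac{j+2\pi\mathrm ij'}{d\ell}\ :\ 0\le j\le2\ell,\ \ 0\le j'<d\ell\Big\},$$
*where $j,j'$ are integers. Then, for every $p\in\mathcal P_d$, each zero $\xi$ with $k(\xi)\le K$ is captured by a point of $S$. In particular:*

(i) *If $\|\omega\|\le1/(500(1+\log d))$, there is a universal set of $O(d\log^2d)$ points.*

(ii) *If $\|\omega\|\le1/1200$, there is a set of $O(d)$ points that captures more than half of the distinct zeros of every $p\in\mathcal P_d$.*

**Proof.** If $p=(z-\xi)^d$, each step multiplies $z_n-\xi$ by a number of modulus at most $1-(1-\omega(1))/d$. So every point captures $\xi$.

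Otherwise, take $y^*$ and $T\le L$ from Lemma 3.2. By Lemma 2.1, $y^*$ has a backward orbit whose moduli increase to infinity, with consecutive ratios at most $e^{2/d}$. This gives an exact orbit $y_0,\dots,y_M=y^*$ with $R\le|y_0|<Re^{2/d}$ and all $|y_n|\ge100$.

There is a point $z_0=y_0e^{x_0}\in S$ with $|x_0|\le3.2/(d\ell)\le1/(80dL)$. Lemma 3.1 applies with $\Delta\le1/(20dL)$. Every admissible sequence from $z_0$ therefore satisfies $|z_M|\le2000$ and
$$|z_M-y^*|\le\frac{|y^*|}{16dL}\le\frac{\delta(y^*)}4 .$$
By (2.4), $z_M\in U$ and $d_U(z_M,y^*)\le1$. Lemma 3.3 shows that $z_0$ captures $\xi$.

The set $S$ has $(2\ell+1)d\ell$ points. By (2.2), the choice $K=d-1$ gives (i). Also by (2.2), fewer than $d'/2$ zeros have $k(\xi)\ge4$, so $K=3$ gives (ii). ∎

The exact sequence from $z_0$ is itself admissible. Hence the point $z_0$ in this proof satisfies $d_U(N^M(z_0),y^*)\le1$, and (3.3) yields
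$$h(z_n)\le h(N^n(z_0))+3\qquad(n\ge M) \tag{3.6}$$
for every admissible sequence.

We turn to necessity. The residuals can steer a sequence that starts far from the zeros.

**Lemma 3.4.** *Let $q\in\mathcal P_d$ and $0<\Lambda<\|\omega\|\le\infty$. There are $M$ and $R_1$ such that, whenever $|z_0|\ge R_1$, every point*
$$(1-1/d)^Mz_0\,e^x,\qquad|x|\le\Lambda/(3d),$$
*is the $M$th term of an admissible sequence for $q$ from $z_0$.*

**Proof.** Put $c_n=\omega(e^{-3n})\le1$. Since $\sum c_n\ge\|\omega\|/3$, there is an $M$ with $\sigma:=\sum_{n<M}c_n>\Lambda/3$. For $|\zeta|\le1$, use in (2.1) the values
$$\varepsilon_n=(d-1)\big(1-e^{c_n\zeta/d}\big),\qquad n<M .$$
They satisfy $|\varepsilon_n|\le c_n(1-1/d)e^{1/d}\le c_n$.

As $|z_0|\to\infty$, Lemma 2.1 gives $z_{n+1}/z_n\to(1-1/d)e^{c_n\zeta/d}$ for $n<M$, uniformly in $\zeta$. The limit of $|q(z_{n+1})/q(z_n)|$ is therefore at least $1/(4e)>e^{-3}$. For large $|z_0|$ it follows that $|q(z_n)/q(z_0)|\ge e^{-3n}$, so these steps are admissible.

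The holomorphic function $\zeta\mapsto\log\big(z_M/((1-1/d)^Mz_0)\big)$ tends uniformly to $\sigma\zeta/d$. Rouché's theorem completes the proof. ∎

The next lemma shows that one basin can be thin everywhere outside a disc.

**Lemma 3.5.** *Let $d\ge10^4$, $q(z)=z^d-z$ and $|z'|^{d-1}>10$. Suppose that Newton's method for $q$ converges to $0$ from every point $z'e^x$ with $|x|<t/(d-1)$. Then $t\le C_1/\log\log d$, where $C_1$ is an absolute constant.*

**Proof.** Put $k=d-1$. The substitution $v=z^{-k}$ takes the Newton map to the polynomial
$$P(v)=v\Big(1+\frac{1-v}k\Big)^k,\qquad\text{with}\qquad\frac{vP'(v)}{P(v)}=\frac{(k+1)(1-v)}{k+1-v}.$$
Its finite critical points are $1$ and $k+1$, and $P(1)=1$, $P(k+1)=P(0)=0$. This has two standard consequences (cf. [8]).

First, the filled Julia set $\mathcal K$ of $P$ is connected, and it contains $0$, $1$ and $k+1$.

Second, $P$ is a covering of $\mathbb C\setminus\{0,1\}$ by a subset of that domain. So the hyperbolic density $\lambda$ of $\mathbb C\setminus\{0,1\}$ satisfies $\lambda(P(v))|P'(v)|\ge\lambda(v)$ for $v\notin\mathcal K$.

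Let $v_0=(z')^{-k}$, $G_n(\zeta)=P^n(v_0e^{t\zeta})$ for $|\zeta|<1$, and $v_n=G_n(0)$. By hypothesis, the maps $G_n$ omit $\mathcal K$ and $v_n\to\infty$. The numbers $a_n=\lambda(v_n)|G_n'(0)|$ are nondecreasing. We estimate them at two times.

Let $n_1$ be the first index with $|v_{n_1}|\ge1/10$. For $j<n_1$ we have $1.9|v_j|\le|v_{j+1}|\le e^{1.1}|v_j|$. Hence $|v_{n_1}|\le1/2$ and $\sum_{j<n_1}|v_j|<1/4$. Since $|vP'/P|\ge1-2|v|$,
$$|G_{n_1}'(0)/v_{n_1}|\ge t/2 .$$
Thus $a_{n_1}\ge c_0t/2$, where $c_0>0$ is the minimum of $|v|\lambda(v)$ on $1/10\le|v|\le1/2$.

Let $n_2>n_1$ be the first index with $|v_{n_2}|\ge\frac13\log k$. From $|P(v)|\le|v|e^{1+|v|}$ we get $|v_{n_2}|\le k$. The map $1/G_{n_2}$ takes values in the image of $\widehat{\mathbb C}\setminus\mathcal K$ under $v\mapsto1/v$. This is a simply connected plane domain omitting $1/(k+1)$. The Koebe and Schwarz–Pick theorems give
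$$\frac{|G_{n_2}'(0)|}{|v_{n_2}|^2}\le4\Big(\frac1{|v_{n_2}|}+\frac1{k+1}\Big)\le\frac8{|v_{n_2}|}.$$
Comparison with the domain $|v|>1$ shows that $\lambda(v)\le1/(|v|\log|v|)$ there. So
$$\frac{c_0t}2\le a_{n_1}\le a_{n_2}\le\frac8{\log(\frac13\log k)}.\qquad∎$$

**Theorem 3.2.** *Let $S\subset\mathbb C$ omit some disc contained in the unit disc. For example, $S$ may be any finite set.*

(i) *If $d\ge2$ and $\|\omega\|>10$, there is a $p\in\mathcal P_d$ with simple zeros such that, from every point of $S$, some admissible sequence breaks down.*

(ii) *There is an absolute constant $C$ such that, if $d\ge3$ and $\|\omega\|>C/\log\log d$, some $p\in\mathcal P_d$ with simple zeros has a zero captured by no point of $S$.*

**Proof.** Let $S$ omit $D(z^*,r)$, a disc inside the unit disc. Admissibility is invariant under affine changes of variable. We take $p(z)=\epsilon^dq((z-z^*)/\epsilon)$ with $\epsilon>0$ small. It then suffices to find $q\in\mathcal P_d$ for which the assertion holds at all initial points of sufficiently large modulus.

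(i) Take $q=z^d-1$. If $\zeta^d=-1$ and $y>0$, then $N(\zeta y)=\zeta F(y)$, where
$$F(y)=(1-1/d)y-y^{1-d}/d$$
is an increasing bijection of $(0,\infty)$ onto $\mathbb R$. Define $y_0=0$ and $F(y_{j+1})=y_j$. Then $y_j\to\infty$ and
$$\log(y_{j+1}/y_j)\to\log\frac d{d-1}<\frac{1.4}d .$$
The exact sequence from each point $\zeta y_j$ breaks down at $0$.

For every $z'$ of large modulus, one of these points has the form $z'e^x$ with $|x|\le\sqrt{\pi^2+0.7^2}/d<10/(3d)$. By Lemma 3.4 with $\Lambda=10$, an admissible sequence reaches such a point from every distant $z_0$. We continue it with exact steps.

(ii) For $d<10^4$ this follows from (i) if $C\ge23$. For $d\ge10^4$, take $q=z^d-z$ and $\Lambda=C/\log\log d$. Suppose that a distant $z_0$ captures $0$. Then Newton's method converges to $0$ from all the points in Lemma 3.4. Lemma 3.5 gives $\Lambda/6\le C_1/\log\log d$, which is false if $C>6C_1$. ∎

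Since $\int_0^1\omega(t)\,dt/t\le\|\omega\|\le\omega(1)+\int_0^1\omega(t)\,dt/t$, the two theorems give the criterion announced in the title.

**Corollary 3.1.** *Fix $d\ge2$ and $\omega$. A finite universal set exists for the control $\theta\omega$, for some $\theta\in(0,1]$, if and only if*
$$\int_0^1\frac{\omega(t)}t\,dt<\infty .$$

We now return to the controls of Shen and Li.

**Corollary 3.2.** *There are absolute constants $c,C>0$ such that the following holds for Algorithm 1.1 on $\mathcal P_d$ under the control (1.1).*

(i) *If $0<\kappa\le1$ and $\eta\le c\,\kappa d^\kappa/\log d$, there is a universal set of $O(d\log^2d)$ points in $\{|z|\ge2\}$, bounded in terms of $\kappa$ alone.*

(ii) *If $0<\kappa\le1$, $d\ge3$ and $\eta\ge C\kappa d^\kappa/\log\log d$, no subset of $\{|z|\ge2\}$ is universal.*

(iii) *If $\kappa=0$ and $\eta>0$, no finite set is universal, for any $d\ge2$.*

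**Proof.** For $\omega(t)=\theta t^\kappa$ with $0<\kappa\le1$, we have $\theta/\kappa\le\|\omega\|\le2\theta/\kappa$ and $\|\omega\|_J=e^{-\kappa J}\|\omega\|$.

(i) Take $K=d-1$ and $J=\lceil(44+9\log d)/\kappa\rceil$ in Theorem 3.1. Then (3.1) holds whenever $\|\omega\|\le1$, and $R\le e^{41+26/\kappa}$. On $S$, Lemma 2.1 gives $\beta\le3R/d$. So (1.1) implies (1.2) with $\theta=3e^{67}\eta d^{-\kappa}$, and Theorem 3.1 applies if $c$ is small enough.

(ii) For $|z_0|\ge2$ we have $\beta\ge1/d$. So (1.1) allows every sequence admissible for $\theta=\eta d^{-\kappa}$. If $\theta\ge1$, the constant sequence is allowed. Otherwise apply Theorem 3.2(ii).

(iii) Apply Theorem 3.2(i) to the constant function $\omega=\min\{\eta,1\}$, for which $\|\omega\|=\infty$. ∎

## 4. Applications to approximate zeros

Let $e(z_n)$ measure the error of $z_n$. The approximate zeros of [12, Section 4] are defined by a ratio inequality for $e$, which we use in Smale's doubly exponential form. We say that a sequence is in the *approximate-zero regime from the index $n_1$* if
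$$e(z_{n_1+j})\le(1/2)^{2^{j-1}}e(z_{n_1+j-1})\qquad\text{for all }j\ge1. \tag{4.1}$$
The three measures considered in [12] are
$$|z_n-\xi|,\qquad|z_{n+1}-z_n|,\qquad|p(z_n)/p'(z_0)|. \tag{4.2}$$

For a simple zero $\xi$, let $\gamma=\max_{j\ge2}|p^{(j)}(\xi)/(j!\,p'(\xi))|^{1/(j-1)}$. We use the estimate behind Smale's $\gamma$-theorem [2, Chapter 8]: if $u=\gamma|z-\xi|<1-1/\sqrt2$, then
$$|N(z)-\xi|\le\frac u{1-4u+2u^2}\,|z-\xi| .$$
In particular $D(\xi,1/(5\gamma))\subset U$.

The next theorem bounds the delay caused by quadratic residuals, independently of the degree and of the spacing of the zeros.

**Theorem 4.1.** *There is an absolute integer $n_*$ with the following property. Consider (1.1) with $\kappa=1$ and $\eta\le cd/\log d$, and let $S$ be the set in Corollary 3.2(i). Every simple zero $\xi$ of every $p\in\mathcal P_d$ is captured by a point $z_0\in S$ for which the following holds. If the exact iterate $N^{n_0}(z_0)$ passes the test*
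$$|N^{n_0}(z_0)-\xi|\le\frac1{10\gamma},$$
*then every sequence generated by Algorithm 1.1 from $z_0$ is in the approximate-zero regime from the index $n_0+n_*$, for each of the measures (4.2).*

**Proof.** Take $z_0$ and $M$ from the proof of Theorem 3.1. Put $\delta_0=\delta(\xi)$, so that $1/(5\gamma)\le\delta_0\le2$. Then $|N^{n_0}(z_0)|\le2$, which forces $n_0>M$. Also $h(N^{n_0}(z_0))\le2$ by (2.4). So (3.6) gives $h(z_{n_0})\le5$.

Write $t(z)=|z-\xi|/\delta_0$. By (2.3) and (2.4), we have $\rho\le2t$ on $U$, and $t\le16\rho$ where $\rho\le1/2$. Now (3.2), with $m=1$, shows that $t(z_{n_0+n_*})\le1/528$ for an absolute $n_*$.

Suppose that $t=t(z)\le1/200$. Lemma 2.3(i) gives $t(N(z))\le64t^2\le t/3$. Hence
$$\Big|\frac{p'(z)}{p(z)}-\frac1{z-\xi}\Big|=\frac{|N(z)-\xi|}{|z-N(z)|\,|z-\xi|}\le\frac{96}{\delta_0}.$$
Integrating from $\xi$, we see that $|p(z)|$ is within a factor $2$ of $|p'(\xi)|\,|z-\xi|$.

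On $D(\xi,\delta_0)$ we have $|p|\le4^d$, so $|p(z)|\le4^dt(z)$ by Schwarz's lemma. Since $|p(z_0)|\ge4^d$, it follows that $|\varepsilon_n|\le t_n:=t(z_n)$ whenever $t_n\le1/200$. In that case (2.1) gives
$$t_{n+1}\le64t_n^2+t_n(t_n+64t_n^2)\le66t_n^2\le t_n/3 .$$

Thus, for $n\ge n_0+n_*$, each measure in (4.2) is within a factor $2$ of a fixed multiple of $t_n$. Consequently
$$e(z_{n+1})\le264\,t_n\,e(z_n),\qquad264\,t_{n+1}\le(264\,t_n)^2 .$$
As $264\,t_{n_0+n_*}\le1/2$, these inequalities imply (4.1). ∎

Finally, we compare some controls.

**Example 4.1.** Let $\theta=5\cdot10^{-5}$ and $2\le d\le10^6$. Theorem 3.1(i) then applies whenever $\|\omega\|\le1.34\cdot10^{-4}$. In Table 1, "T" means that a finite universal set exists, and "F" means that none exists, by Theorem 3.2(i).

**Table 1.** Existence of a finite universal set.

| $\omega(t)$ for $0<t\le1$ | $\lVert\omega\rVert$ | Universal set |
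|---|---|---|
| $\theta t$ | $\theta/(1-e^{-1})<8.0\cdot10^{-5}$ | T |
| $\theta t^{1/2}$ | $\theta/(1-e^{-1/2})<1.28\cdot10^{-4}$ | T |
| $\theta(1+\log(1/t))^{-2}$ | $\pi^2\theta/6<8.3\cdot10^{-5}$ | T |
| $\theta(1+\log(1/t))^{-1}$ | $\infty$ | F |
| $\theta$ | $\infty$ | F |

The last two entries remain "F" for every $d\ge2$ and every $\theta\in(0,1]$. In the fourth row the relative residual tends to zero along a sequence converging to a zero, so convergence to a simple zero is superlinear [4]. Superlinear local convergence is therefore not enough for a finite universal set to exist.
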